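# When Is Rotation an Optimal Moving Target Defense? A Sharp Threshold under Random Migration Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zheng proposed a Stackelberg game for moving target defense (MTD) in which the defender optimizes both a randomized migration rule and its timing. We determine when such optimization can beat the simplest defense, which is to rotate publicly around one cycle of configurations with a fixed period. We consider $n\to\infty$ configurations with i.i.d. uniform migration costs and a common attack time $a$ with $\Pr(a\le t)\sim \mathrm{const}\cdot t^\beta$ as $t\to0$, as for an attack with $\beta$ exponential stages. The shortest allowed period is $o(n^{-1/(\beta+1)})$. For $\beta\ge2$, rotation is asymptotically optimal in the strategy class of Li and Zheng. It is asymptotically optimal among all strategies, including history-dependent ones with secret timing, if and only if $\beta\ge3$.

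## I. Introduction

A persistent attacker needs time to take over a system, and moving target defense (MTD) tries to deny it that time. Each migration helps the defender in two ways. It erases the attacker's progress and, if the destination is random, it may send the next attack to the wrong configuration. Both benefits have a price. Frequent migrations are expensive, and a defender that randomizes cannot always take the cheapest route.

Li and Zheng [1] captured this trade-off in a Stackelberg game. Their defender commits to a transition matrix and to defense periods that depend on the previous configuration. They compute a nearly optimal strategy of this form and show that it outperforms two sampling heuristics when the migration costs are drawn independently from a uniform distribution. They leave for future work the strategies whose period may also depend on the new configuration.

These results do not say how much is left to gain, or how much of the optimization is needed. A natural benchmark is a *rotation*, in which the defender follows a fixed cycle with a fixed period. A rotation hides nothing, and the attacker guesses every configuration correctly. On the other hand, it can use the cheapest cycle in the whole system.

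In this paper, we compare the optimal strategy with the best rotation under the random migration costs of [1], as the number $n$ of configurations grows. We depart from the experiments of [1] in two respects. All configurations share one attack time distribution, and the lower limit on the period shrinks with $n$ fast enough not to bind. The answer then depends only on the exponent $\beta$ in $\Pr(a\le t)\sim\mathrm{const}\cdot t^\beta$. Under these assumptions, our contributions are as follows.

- For $\beta\ge2$, no strategy whose next period is known to the attacker beats rotation by a constant factor. This covers every strategy in [1].
- For $\beta\ge3$, the same lower bound holds for all strategies. Randomization, memory and secret timing together save only a vanishing fraction of the cost.
- For every $\beta<3$, there is a stationary strategy, with periods depending on both the old and the new configuration, that beats rotation by a constant factor with probability at least $1/e-o(1)$.

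Thus the extension suggested in [1] improves on its strategy class against two-stage attacks, while asymptotically nothing does against attacks with three or more stages.

Section II discusses earlier work, and Section III gives the model and the main results. Section IV proves them, apart from one explicit estimate, which is established in Section V. Section VI concludes.

## II. Related Work

Sengupta et al. [2] modeled MTD as a Bayesian Stackelberg game with i.i.d. migrations, and Feng et al. [3] introduced Markovian migrations. Timing was added in [1]. Li, Shen and Zheng [4] then allowed several attacker types and removed the lower bound on the transition probabilities. Their periods still depend only on the previous configuration. Tsodikovich, Venel and Zseleva [5] compare history-independent and stationary strategies in repeated games with switching costs, without timing decisions. We know of no earlier asymptotic analysis of the game in [1] on random instances.

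The best rotation follows a minimum mean cycle. For i.i.d. weights, Mathieu and Wilson [6] found the limit law of the minimum mean, and Ding, Sun and Wilson [7] obtained finer asymptotics. Those results optimize over cycles. Our lower bound must also cover strategies that branch and are rewarded for doing so.

Our proofs use several known ideas. We work with the relative values of average-cost dynamic programming, and we analyze their distribution through a recursive equation, in the spirit of [8]. The attacker that we construct uses the halving algorithm [9]. The threshold comes from the critical case of a linear delay equation [10], [11]. There, a perturbation of order $y^{-2}$ separates oscillation from nonoscillation, and $\sqrt y\,e^{-y}$ is the borderline profile. Bouin, Henderson and Ryzhik [12] found a related transition at exponent 3 for Fisher-KPP fronts with long-range competition. Apart from standard probability, the only external result that we use is the theorem of [6] quoted in Proposition 1.

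## III. MTD Game Model and Problem Formulation

### A. System Model

**System Configurations:** The set of configurations is $S$, with $|S|=n$. Moving from $i$ to $j$ costs $m_{ij}$. The $n^2$ entries of $M=(m_{ij})$ are independent and uniform on $[0,1]$, and both players know them. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

**Attack Model:** In each period the attacker picks one configuration. If the guess is correct and the period has length $\tau$, the defender's expected loss is $w(\tau)=\mathbb E[\max(\tau-a,0)]$. The distribution of $a$ does not depend on $n$ or on the configuration. We assume that, for some $\beta,\kappa>0$,
$$\Pr(a\le t)\sim(\beta+1)\kappa t^\beta,\qquad\text{so that}\qquad w(t)\sim\kappa t^{\beta+1}\quad(t\downarrow0).$$
Examples are sums of $\beta$ independent exponential stages, and gamma or Weibull distributions with shape $\beta$.

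**Defense Model:** In period $k$, the defender draws a configuration $s_k$ and a length $\tau_k\in[\underline\tau,\bar\tau]$. Their joint law may depend on the history $\mathcal H_k$ of earlier configurations and lengths. Here $\bar\tau$ is fixed and $0<\underline\tau=o(n^{-1/(\beta+1)})$.

A strategy is *announced* if $\tau_k$ is determined by $\mathcal H_k$. The strategies of [1] are announced, with or without a lower bound on the transition probabilities. A *rotation* repeats one directed cycle, possibly a loop, with a constant period.

**Stackelberg Game:** The attacker knows the strategy and the history, and makes a best response. Period $k$ therefore costs
$$c_k=\max_j\mathbb E\big[\mathbf 1\{s_k=j\}\,w(\tau_k)\mid\mathcal H_k\big]+m_{s_{k-1}s_k}.$$
Given $M$, the cost of a strategy is
$$\liminf_{T\to\infty}\ \mathbb E\sum_{k\le T}c_k\ \Big/\ \mathbb E\sum_{k\le T}\tau_k .$$
For unichain stationary strategies this is the time-average cost of [1]. Let $C^*\le C^{\rm ann}\le C^{\rm rot}$ be the infima over all strategies, announced strategies and rotations, respectively.

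### B. The Cost of Rotation and the Main Results

Let $\mu$ be the minimum mean migration cost of a directed cycle. For $u>0$, define
$$g(u)=\min_{\tau>0}\frac{\kappa\tau^{\beta+1}+u}{\tau}=(\beta+1)\kappa\,\tau_u^{\beta},\qquad \tau_u=\Big(\frac{u}{\beta\kappa}\Big)^{1/(\beta+1)}.$$
Note that $g(u)$ is proportional to $u^{\beta/(\beta+1)}$.

**Proposition 1.** *For fixed $x>1$, w.h.p. $en\mu\le x$. For $x\le1$, $\Pr(en\mu\le x)\le x$. Moreover, $\Pr(en\mu>1)\ge1/e-o(1)$, and $C^{\rm rot}/g(\mu)\to1$ in probability.*

*Proof.* By [6, Theorem 5.1], for fixed $c>1/e$ the complete digraph with i.i.d. mean-one exponential weights w.h.p. has a cycle of mean weight at most $c/n$. Uniform weights are stochastically smaller, which gives the first claim.

A given $k$-cycle has mean at most $x/(en)$ with probability at most $(kx/(en))^k/k!$. So the expected number of such cycles is at most $x\sum_{k\ge1}k^{k-1}e^{-k}/k!=x$. This gives the second claim. Harris's inequality, applied with $x=1$, gives the third.

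Finally, $C^{\rm rot}=\min_\tau (w(\tau)+\mu)/\tau$, and w.h.p. $\tau_\mu\in[\underline\tau,\bar\tau]$. Periods bounded away from 0 have cost bounded away from 0. For short periods, $w(\tau)\sim\kappa\tau^{\beta+1}$. ∎

**Theorem 1.** *In the model above, if $\beta\ge2$, then $C^{\rm ann}/C^{\rm rot}\to1$ in probability. If $\beta\ge3$, then $C^*/C^{\rm rot}\to1$ in probability.*

**Theorem 2.** *In the model above, let $0<\beta<3$. There is $\delta=\delta(\beta)>0$ such that w.h.p. some stationary strategy, with transition probabilities $p_{ij}$ and periods $\tau_{ij}$, costs at most $(1-\delta)\,g(1/(en))$. Consequently,*
$$\Pr\big(C^*\le(1-\delta/2)\,C^{\rm rot}\big)\ge 1/e-o(1).$$

Hence $C^*/C^{\rm rot}\to1$ in probability if and only if $\beta\ge3$. For $\beta\ge2$, the same condition decides whether the strategy class of [1] is asymptotically optimal.

## IV. Optimal MTD Strategies

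In this section, we first reduce Theorem 1 to a statement about walks in $S$. We prove that statement with a potential defined by a random fixed-point equation. A second fixed-point equation then gives Theorem 2.

### A. Charges and Loads

For a finite or countable vector $z$ of *charges*, define two *loads*:
$$N_{\rm gen}(z)=\sum_jz_j^{-3},\qquad N_{\rm ann}(z)=\sup_{I}\ |I|\,\bar z_I^{\,-2}.$$
Here $I$ ranges over nonempty finite index sets, and $\bar z_I$ is the average of $z$ on $I$. The load is $\infty$ if some entry is nonpositive, and it is 0 for the empty vector.

Let $N$ be either load, and call $z$ *admissible* if $N(z)\le1$. We use the following properties.

- Every entry of an admissible vector is at least 1.
- Raising or deleting entries does not increase the load.
- Multiplying $z$ by $r\ge1$ divides the load by at least $r^2$.
- Appending entries $z_j\ge1$ increases the load by at most $\sum z_j^{-2}$. For $N_{\rm ann}$, this follows from the convexity of $z^{-2}$.

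An admissible vector tells the attacker how to guess.

**Proposition 2.** *Let $u>0$ and let $z\in\mathbb R^S$ be admissible. If $N=N_{\rm gen}$ and $\beta\ge3$, there is a probability vector $q$ such that*
$$q_j\kappa\tau^{\beta+1}+uz_j\ge g(u)\tau\qquad\text{for all }j\in S \tag{1}$$
*and all $\tau>0$. If $N=N_{\rm ann}$ and $\beta\ge2$, then for each $\tau>0$ there is a probability vector $q$ satisfying (1).*

*Proof.* It suffices to find $q\ge0$ with $\sum q_j\le1$. The definition of $g$, applied to the period $\tau/z$, gives
$$z^{-\beta}\kappa\tau^{\beta+1}+uz\ge g(u)\tau\qquad(z>0). \tag{2}$$
In the first case, take $q_j=z_j^{-\beta}\le z_j^{-3}$.

In the second case, take $q_j=\max(g(u)\tau-uz_j,0)/(\kappa\tau^{\beta+1})$. If its support $I$ is nonempty, then (2) with $z=\bar z_I$ gives $\sum q_j\le|I|\bar z_I^{-\beta}\le|I|\bar z_I^{-2}\le1$. ∎

### B. Counting Fixed Points

Let $\mathcal A\subset[0,\infty)$ be a finite set containing 0. We will use maps $\Gamma:\mathcal A^S\to\mathcal A^S$ in which $\Gamma_i(h)$ is a function of $h$ and row $i$ of $M$. The law of $\Gamma_i(h)$ will depend only on the histogram of $h$, and not on $i$. For deterministic $h$, put
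$$F_h(x)=\frac1n\,|\{i:h_i\le x\}|,\qquad \Phi_h(x)=\Pr(\Gamma_i(h)\le x).$$
For $I\subseteq S$, call $h$ an *$I$-fixed point* if $h_i=\Gamma_i(h)$ for $i\in I$ and $h_i=0$ for $i\notin I$.

**Proposition 3.** *Fix $I$ and a histogram of values on $I$, and let $\Phi$ be the corresponding distribution function $\Phi_h$. The probability that some $I$-fixed point has this histogram is at most the probability that $|I|$ independent samples from $\Phi$ have it.*

*Proof.* The rows of $M$ are independent. So a given $h$ that vanishes outside $I$ is an $I$-fixed point with probability $\prod_{i\in I}\Pr(\Gamma_i(h)=h_i)$. Summing over all $h$ with the given histogram yields the multinomial probability. ∎

There are at most $(n+1)^{|\mathcal A|}$ histograms. Binomial tail bounds can therefore be applied to all fixed points at once.

### C. Constructing a Potential

Define
$$\Lambda(x)=\begin{cases}\frac12\sqrt{-10x-5}\;e^{x-1},&x\le-3,\\[2pt] \frac12(2-x)\,e^{x-1},&-3\le x\le0,\\[2pt] e^{x/2-1},&0\le x\le2\ln2,\\[2pt] (x+2-2\ln2)/e,&x\ge2\ln2,\end{cases}$$
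and let $\lambda=\Lambda'$. Differentiation shows that $\lambda$ is continuous, and that
$$0\le\lambda'\le\lambda\ \text{ on each piece},\qquad\lambda\le\min(\Lambda,1/e),\qquad \Lambda(x)\ge\max(x,0)/e .$$
Also, $\lambda(x)\le e^{x/2}$ for $x\le0$. The following estimate is proved in Section V.

**Proposition 4.** *Let $\{\theta_j\}$ be a Poisson process on $\mathbb R$ with intensity $\lambda$. For either load and every $x$, the vector $(\theta_j-x)_j$ is inadmissible with probability at most $e\lambda(x)$.*

Fix $0<\epsilon<1/10$ and one of the two loads. Constants below may depend on $\epsilon$. Put
$$b=e^{1+4\epsilon}n,\qquad \xi_{ij}=b\,m_{ij},\qquad c=\min(1,b\mu),\qquad G=\sqrt{\ln n}.$$
We call $\xi_{ij}$ the *weight* of the edge $(i,j)$. The edge is *cheap* if $\xi_{ij}\le\ln^2n$. Let $L=\epsilon\lceil3\ln n/\epsilon\rceil$.

**Proposition 5.** *W.h.p. there is $h\in[0,L]^S$ whose zero set $B$ has the following properties.*

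1. *For $i\notin B$, the vector $(\xi_{ij}+h_j-h_i)_j$, restricted to cheap edges, is admissible.*
2. *$|B|\le\ln^4n$.*
3. *Every walk with $k$ edges that ends in $B$ has weight at least $ck-G$.*

*Proof.* Let $\mathcal A=\{0,\epsilon,2\epsilon,\dots,L\}$. Let $\Gamma_i(h)$ be the largest $x\in\mathcal A$ for which $(\xi_{ij}+h_j-x)_j$, restricted to cheap edges, is admissible. Set $\Gamma_i(h)=0$ if there is no such $x$.

The map $\Gamma$ is monotone, so iterating it from the zero vector gives its least fixed point $h$. Property 1 is immediate.

For each $j$, let $h^j$ be the least $(S\setminus\{j\})$-fixed point. Then $h^j\le h$, and $h^j$ does not depend on row $j$ of $M$. We will show that $\Phi_{h^j}(0)$ is small.

**Step 1: concentration.** Write $F=F_{h^j}$ and $\Phi=\Phi_{h^j}$. There are $e^{O(\ln^2n)}$ histograms. By Proposition 3 and the Chernoff bound, with probability $1-e^{-\Omega(\ln^3n)}$,
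$$F(x)\le\max\{e^\epsilon\Phi(x),\ (\ln^3n)/n\}\qquad\text{for all }x. \tag{3}$$
This event is determined by the rows other than $j$. Assume that it holds.

**Step 2: Poisson comparison.** Consider a fresh row $(\xi_k)_{k\in S}$. When $\xi_k$ is cheap, it can be realized as the first point of a Poisson process on $[0,\ln^2n]$ with intensity $1/(b-t)$. For large $n$, this intensity is at most $e^{-1-3\epsilon}/n$. Hence the points $\xi_k+h^j_k$ with $\xi_k$ cheap can be embedded in a Poisson process with mean function
$$\Lambda_F(x)=e^{-1-3\epsilon}\int_{-\infty}^xF .$$
Suppose that, for some $r$,
$$\Lambda_F(x)\le\Lambda(x-r)\qquad\text{for all }x. \tag{4}$$
Couple the Poisson processes with these two mean functions through one unit-rate process. Each point of the first is then at least the corresponding point of the second.

For $0\le x<L$, a value of $\Gamma$ at most $x$ implies inadmissibility at $x+\epsilon$. Proposition 4 therefore gives
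$$\Phi(x)\le e\lambda(x+\epsilon-r)\qquad(0\le x<L). \tag{5}$$

**Step 3: sliding the bound.** Let $r^*$ be the largest multiple of $\epsilon$ with $\lambda(-r^*)\ge(\ln^3n)/n$. Then $0\le r^*\le2\ln n$. Inequality (4) holds for $r=0$.

Suppose that it holds for some $r\le r^*$. We claim that $F(x)\le e^{1+\epsilon}\lambda(x+\epsilon-r)$ for all $x$. For $0\le x<L$, this follows from (3), (5) and the monotonicity of $\lambda$. For $x<0$, the left side is 0. For $x\ge L$, the right side exceeds 1. Integrating and using $\Lambda'\le\Lambda$, we get
$$\Lambda_F(x)\le e^{-2\epsilon}\Lambda(x+\epsilon-r)\le\Lambda(x-r-\epsilon).$$
By induction, (4) holds for $r=r^*+\epsilon$. Now (5) gives
$$\Phi(0)\le e\lambda(-r^*)\le e^{1+\epsilon}\lambda(-r^*-\epsilon)\le4(\ln^3n)/n .$$

**Step 4: the zero set.** If $j\in B$, then $\Gamma_j(h^j)\le\Gamma_j(h)=0$. Given the other rows, and on the event (3), this has probability at most $4(\ln^3n)/n$. Hence $\mathbb E|B|=O(\ln^3n)$, and Property 2 follows from Markov's inequality.

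Let $E_j$ be the event that some simple path ending at $j$, with $k\ge1$ edges, has weight less than $k-G$. Since $\mathbb Ee^{-\xi_{ij}}\le1/b$,
$$\Pr(E_j)\le\sum_{k\ge1}n^ke^{k-G}b^{-k}=O(e^{-G}).$$
The event $E_j$ also does not involve row $j$. So the probability that $E_j$ occurs for some $j\in B$ is $O(e^{-G}\ln^3n)+o(1)=o(1)$.

Every walk splits into cycles and a simple path with the same endpoints. Every cycle has mean weight at least $c$. This proves Property 3. ∎

### D. The Lower Bound

The potential supplies charges outside $B$. At the vertices of $B$ it supplies none, and the defender may return to $B$ very often. We handle these visits by predicting the defender's route.

**Proposition 6.** *W.h.p. there is a rule that assigns an admissible vector $z^k\in\mathbb R^S$ to every walk $s_0,\dots,s_{k-1}$, such that for every walk $s_0,\dots,s_T$,*
$$e^{-8\epsilon}\mu\sum_{k\le T}z^k_{s_k}\le\sum_{k\le T}m_{s_{k-1}s_k}+O(1).$$
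*The last term depends neither on the walk nor on $T$.*

*Proof.* Put $D=(\ln n)^{0.6}$ and $W=\lfloor(\ln n)^{0.9}\rfloor$. We first record three facts that hold w.h.p.

(a) We have $c\ge1/\ln\ln n$ and $c\ge e^{-5\epsilon}b\mu$. This follows from Proposition 1.

(b) For all $i$ and all $x\ge\ln n$, at most $6x$ entries of row $i$ have weight at most $x$. This is the Chernoff bound at dyadic values of $x$. It implies $\sum_{j:\,\xi_{ij}>x}\xi_{ij}^{-2}\le12/x$.

(c) At most two walks along cheap edges have given endpoints and a given length $k\le W$.

To prove (c), note that the expected number of sets of $v\le3W+1$ vertices spanning more than $v$ cheap edges is at most
$$\sum_{v\le3W+1} n^v\big(v^2(\ln^2n)/n\big)^{v+1}=o(1).$$
So w.h.p. the union of any three such walks, viewed as an undirected multigraph, has at most one cycle. If it has no directed cycle, the walks are simple paths, and at most two simple paths join the endpoints. If it has a directed cycle, every other edge is a bridge and is crossed at most once. A walk is then determined by its endpoints and its length. This proves (c).

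Take $h$ and $B$ from Proposition 5, and put $\tilde\xi_{ij}=\xi_{ij}+h_j-h_i$. At the current vertex $i$ we use one of two charge vectors.

- *Potential charges*, for $i\notin B$: $z_j=\tilde\xi_{ij}$ for all $j$. Edges that are not cheap have $\tilde\xi_{ij}\ge\xi_{ij}/2$. By Property 1 and (b), all entries are at least 1 and the load is at most $1+o(1)$.
- *Prediction charges*, with a predicted vertex $j^*$: $z_{j^*}=1$, and $z_j=D+\epsilon\xi_{ij}$ for $j\ne j^*$. By (b), the load is at most $1+6(\ln n)/D^2+12/(\epsilon^2\ln n)=1+o(1)$.

Use potential charges until the walk first reaches $B$. From then on, divide the walk into *phases*, each starting at a vertex of $B$.

At the start of a phase, let $\mathcal W$ be the set of walks along cheap edges from the current vertex to $B$ with at most $W$ edges. By (c) and Property 2, $1\le|\mathcal W|\le\ln^5n$. A *candidate* is a member of $\mathcal W$ that begins with the part of the phase traveled so far.

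While a candidate exists, use prediction charges. Let $j^*$ be the most common next vertex among the candidates, or any vertex if no candidate continues. When no candidate remains, use potential charges until the walk is in $B$, and then start a new phase.

A wrong prediction removes at least half of the candidates. So a phase contains $O(\ln\ln n)$ wrong predictions. If it has $k$ prediction steps, their charges satisfy
$$\sum z\le k+O(D\ln\ln n)+\epsilon\sum\xi .$$

Let the last of these steps that leaves a vertex of $B$ be step $k'+1$. The first $k'$ steps go from $B$ to $B$, so their $\tilde\xi$-sum equals their weight. By Property 3, this is at least $ck'-G$. Step $k'+1$ has $\tilde\xi\ge0$, and each later step has $\tilde\xi\ge1$. Hence the prediction steps have $\sum\tilde\xi\ge ck-G-1$.

Every potential step satisfies $cz\le\tilde\xi$. Therefore each phase, complete or not, satisfies
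$$c\sum z\le\sum\tilde\xi+\epsilon\sum\xi+O\big((\ln n)^{0.7}\big). \tag{6}$$

A complete phase ends in $B$ and is not in $\mathcal W$. So it has more than $W$ edges, or it uses an edge that is not cheap. Its weight is thus at least $\min(cW-G,\ln^2n)\ge(\ln n)^{0.8}$.

Now sum (6) over the phases and add the initial steps. Since $\sum\tilde\xi\le\sum\xi+L$ over the whole walk, we obtain
$$c\sum z\le(1+2\epsilon)\sum\xi+O(\ln n).$$
Multiplying all charges by $1+\epsilon$ makes them admissible. Dividing by $b$ and using (a) completes the proof. ∎

*Proof of Theorem 1.* Use $N_{\rm ann}$ for the first statement and $N_{\rm gen}$ for the second. Put $u=e^{-8\epsilon}\mu$. Since $\beta\ge2$, w.h.p. $g(u)=O(n^{-2/3})$. Also, w.h.p. every set $S_i=\{j:m_{ij}\le n^{-3/5}\}$ has between 1 and $2n^{2/5}$ members.

Consider period $k$ with $s_{k-1}=i$. Take $z^k$ from Proposition 6 and $q$ from Proposition 2. In the announced case, $q$ may depend on $\tau_k$, which the attacker knows. Let $\tilde q$ be the mixture of $q$, with probability $1-\epsilon$, and the uniform distribution on $S_i$. We claim that every possible outcome $(s_k,\tau_k)=(j,\tau)$ satisfies
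$$\tilde q_jw(\tau)+uz^k_j+\epsilon m_{ij}\ge(1-\epsilon)^2g(u)\tau. \tag{7}$$

Fix $\tau_0>0$ such that $w(\tau)\ge(1-\epsilon)\kappa\tau^{\beta+1}$ for $\tau\le\tau_0$. For such $\tau$, (7) follows from (1). For $\tau>\tau_0$, either $\epsilon m_{ij}>\epsilon n^{-3/5}$ or $\tilde q_jw(\tau)\ge\epsilon w(\tau_0)/(2n^{2/5})$. Both quantities exceed $g(u)\bar\tau$ for large $n$. This proves (7).

The attacker's best response earns at least as much as $\tilde q$. Summing (7), taking expectations and applying Proposition 6 gives
$$(1+\epsilon)\,\mathbb E\sum_{k\le T}c_k+O(1)\ge(1-\epsilon)^2g(u)\,\mathbb E\sum_{k\le T}\tau_k .$$
Let $T\to\infty$. W.h.p., every strategy in the class costs at least $(1-O(\epsilon))g(\mu)$. Since $\epsilon$ is arbitrary, Proposition 1 finishes the proof. ∎

### E. Beating Rotation When $\beta<3$

We first show that no bound of the kind in Proposition 4 exists for exponents below 3.

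**Proposition 7.** *Let $0<\beta<3$. Let $F:\mathbb R\to[0,1]$ be nondecreasing, with $F\le1/2$ on $(-\infty,0)$ and $F\ge1/2$ on $(0,\infty)$. Let $\{\theta_j\}$ be a Poisson process with intensity $F/e$. Then it is impossible that, for almost every $x$,*
$$F(x)\ge\Pr\Big(\sum_j\max(1,\theta_j-x)^{-\beta}>1\Big). \tag{8}$$

*Proof.* Assume (8), and let $H(x)=e^{-1}\int_{-\infty}^xF$. The process has infinitely many points, so one point below $x+1$ is enough for the event in (8). For almost every $x<0$, this gives $1/2\ge F(x)\ge1-e^{-H(x+1)}$. Hence $H$ is finite and
$$eH'(x)\ge H(x+1)/2 .$$
It follows that $H$ is positive everywhere and that $H'\ge H/(2e)$ on $(-\infty,0)$. In particular, $H$ decays exponentially at $-\infty$.

Fix $\gamma$ with $\max(0,\beta-1)<\gamma<2$. Let $x=-y$ with $y$ large, and put $\eta=y^{-\gamma}$. With probability at least $1/2$, there are at least $y/(4e)$ points in $[0,y]$. They contribute at least $(y/(4e))(2y)^{-\beta}>\beta\eta$ to the sum in (8). In that case one point below $x+1+\eta$ is enough, because $(1+\eta)^{-\beta}\ge1-\beta\eta$. By independence,
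$$F(x)\ge1-\tfrac12e^{-H(x+1)}-\tfrac12e^{-H(x+1+\eta)} .$$
We have $H(x+1+\eta)\ge(1+\eta/(2e))H(x+1)$, and $H(x+1)$ is exponentially small. So, for almost every sufficiently negative $x$,
$$eH'(x)\ge\big(1+|x|^{-\gamma}/12\big)H(x+1). \tag{9}$$

We now apply a Sturm-type comparison. For large $R$, let
$$\vartheta=\pi/R,\qquad \zeta=\vartheta\cot\vartheta+\mathrm i\vartheta,\qquad \psi(x)=\operatorname{Im}e^{\zeta(-R-x)}.$$
The function $\psi$ is positive on $(-2R,-R)$, vanishes at both ends, and is nonpositive on $[-2R-1,-2R]$. It satisfies $-e\psi'(x)=\omega\psi(x-1)$, where
$$\omega=e\zeta e^{-\zeta}=\frac{\vartheta}{\sin\vartheta}\,e^{1-\vartheta\cot\vartheta}=1+O(R^{-2}).$$
Integrating by parts over $[-2R,-R]$ and using the signs of $\psi$, we get
$$\int eH'\psi=\omega\int H(x)\psi(x-1)\,dx\le\omega\int H(x+1)\psi(x)\,dx .$$
Together with (9), this gives $(2R)^{-\gamma}/12=O(R^{-2})$. That is false for large $R$. ∎

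Next, fix an integer $K\ge2$ and redefine
$$u=\frac{1-1/K}{en},\qquad\xi_{ij}=\frac{m_{ij}}u,\qquad L=\lceil n^{3/4}\rceil .$$
Let $\varphi(z)=\max(1,z)^{-\beta}$ for $z\le K$, and $\varphi(z)=0$ for $z>K$.

**Proposition 8.** *Let $0<\beta<3$. For some $K=K(\beta)$, w.h.p. there is $h\in[0,L]^S$ such that $\sum_j\varphi(\xi_{ij}+h_j-h_i)\ge1$ for every $i$.*

*Proof.* Let $\mathcal A$ be the set of multiples of $1/K$ in $[0,L]$. Let $\Gamma_i(h)$ be the least $x\in\mathcal A$ with $\sum_j\varphi(\xi_{ij}+h_j-x)\ge1$, and let it be $L$ if there is none.

This map is monotone, so it has a fixed point $h$. It suffices to show that $\max_ih_i<L$. There are $e^{O(n^{3/4}\ln n)}$ histograms. By Proposition 3 and Hoeffding's inequality, w.h.p.
$$\sup_x|F_h(x)-\Phi_h(x)|\le n^{-1/10}. \tag{10}$$
Let $x_0$ be the least $x$ with $F_h(x)\ge1/2$. We claim that, for some $K$ and all large $n$, every $h\in\mathcal A^S$ satisfying (10) has $x_0\le K$.

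Suppose not. Then for every $K$ there are $n\ge K$ and a vector $h$ that satisfies (10) and has $x_0>K$. Put $F^K(x)=F_h(x_0+x)$. By Helly's theorem, along a subsequence $F^K$ converges to a nondecreasing function $F$ at its continuity points. This $F$ is at most $1/2$ on the negative axis and at least $1/2$ on the positive axis.

For a fresh row, consider the independent points $\xi_{ij}+h_j-x_0$, $j\in S$. Each falls in a fixed bounded window with probability $O(1/n)$. Since $L=o(1/u)$, their total intensity in that window is $(1-1/K)F^K/e$ for large $K$. On every bounded window, they therefore converge in total variation to a Poisson process with intensity $F/e$.

Fix a continuity point $x$ of $F$. If the sum in (8) exceeds 1, then it does so already on a bounded window. For large $K$, this remains true when we lower $x$ by at most $1/K$ and truncate as in $\varphi$. Also, $x_0+x\ge1$ for large $K$. Hence $\liminf\Phi_h(x_0+x)$ is at least the right side of (8). By (10), $F$ satisfies (8), which contradicts Proposition 7. This proves the claim.

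Thus w.h.p. some $h_j$ is at most $K$. The definition of $\Gamma$ gives $h_i\le\xi_{ik}+h_k$ for all $i,k$. W.h.p., every ordered pair $(i,j)$ has an intermediate vertex $k$ with $\xi_{ik},\xi_{kj}\le n^{2/3}$, since a given pair fails with probability $e^{-\Omega(n^{1/3})}$. Therefore $\max_ih_i\le K+2n^{2/3}<L$. ∎

*Proof of Theorem 2.* Take $K$ and $h$ from Proposition 8, and put $\tilde\xi_{ij}=\xi_{ij}+h_j-h_i$. From $i$, the defender moves only to configurations $j$ with $\tilde\xi_{ij}\le K$. For these, set
$$z_{ij}=\max(1,\tilde\xi_{ij}),\qquad p_{ij}=z_{ij}^{-\beta-1}/Z_i,\qquad\tau_{ij}=\tau_uz_{ij},$$
where $Z_i$ normalizes the probabilities. All periods lie in $[\tau_u,K\tau_u]$, so they are allowed for large $n$.

Let $\bar z_i=\sum_jp_{ij}z_{ij}$. Proposition 8 gives $\bar z_i\ge1/Z_i$. In state $i$, the expected length of the period is $\tau_u\bar z_i$. The attack loss is
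$$\max_jp_{ij}w(\tau_{ij})=(1+o(1))\,\kappa\tau_u^{\beta+1}/Z_i\le(1+o(1))\,\kappa\tau_u^{\beta+1}\bar z_i .$$
The expected migration cost is at most $u\bar z_i+u\sum_jp_{ij}(h_i-h_j)$, and the last term telescopes over time. So the strategy costs at most
$$(1+o(1))\,\frac{\kappa\tau_u^{\beta+1}+u}{\tau_u}=(1+o(1))\,(1-1/K)^{\beta/(\beta+1)}\,g\big(1/(en)\big).$$
This proves the first statement. The second follows from Proposition 1, on the event $en\mu>1$. ∎

## V. Numerical Estimates

In this section, we prove Proposition 4. The proof uses finitely many evaluations of elementary functions and one-dimensional integrals. Let
$$\chi(d)=\tfrac12+0.11\,e^d/d^2 .$$
This function is convex on $d>0$ and exceeds $0.7$.

**Proposition 9.** *Let $d\ge1$ and $\phi=e^{-d}$. A Poisson process on $(1,\infty)$ with intensity at most $\rho(s)=\min(\phi e^{s-1},1/e)$ is inadmissible with probability at most $\phi^2\chi(d)$, for either load.*

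*Proof.* We may assume that the intensity equals $\rho$. Let $Q$ be the probability in question.

**Case 1: $N=N_{\rm ann}$.** Write the points as $1+v_1<1+v_2<\cdots$. Inadmissibility means that $\sum_{j\le k}v_j<k^{3/2}-k$ for some $k$. Consider the first such $k$, which is at least 2.

Put $\Delta_k=\sqrt k-\sqrt{k-1}$ and $U=\sum_{j<k}(v_k-v_j)$. The inequality holds at $k$ and fails at $k-1$. Given the differences $v_k-v_j$, this confines $v_k$ to an interval of length $\Delta_k-U/(k(k-1))$. The relevant set of vectors $(v_1,\dots,v_k)$ thus has volume at most
$$\frac1{(k-1)!}\int_0^{k(k-1)\Delta_k}\frac{U^{k-2}}{(k-2)!}\Big(\Delta_k-\frac U{k(k-1)}\Big)dU=\frac{(k(k-1)\Delta_k)^k}{(k-1)(k!)^2}.$$
On this set, $v_1+v_2\le2(\sqrt k-1)$. So the density of the first $k$ points is at most $\phi^2e^{v_1+v_2}e^{-(k-2)}\le\phi^2e^{2\sqrt k-k}$. Hence $Q\le\phi^2\sum_{k\ge2}t_k$, where
$$t_k=e^{2\sqrt k-k}\,\frac{(k(k-1)\Delta_k)^k}{(k-1)(k!)^2}.$$

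For $k=2,\dots,8$, the terms are at most $0.393$, $0.154$, $0.062$, $0.025$, $0.009$, $0.004$ and $0.002$. For $k\ge9$, we have $e^{1+2/\sqrt k}\Delta_k<1$, and Stirling's bound gives $t_k\le1/(2\pi e\,k(k-1))$. These remaining terms sum to less than $0.008$. Thus $Q\le0.66\,\phi^2$.

**Case 2: $N=N_{\rm gen}$.** Let $\Sigma_s$ be the sum of $s_j^{-3}$ over the points $s_j>s$. Conditioning on the smallest point gives
$$Q\le\phi\int_1^\infty e^{s-1}\Pr(\Sigma_s>1-s^{-3})\,ds. \tag{11}$$
Put $f(s)=\min(s^{-3},1-s^{-3})$ and $Y=\sum_jf(s_j)$. Then $Y$ has mean $\bar y=\int f\rho$ and variance $V=\int f^2\rho$. Let $\sigma_k=k^{1/3}$. We split the integral in (11) at $\sigma_4$.

The event in (11) implies $Y>1-s^{-3}$. Indeed, either $f(s_j)=s_j^{-3}$ for all points beyond $s$, or one of them has $f(s_j)=1-s_j^{-3}>1-s^{-3}$. So the integral over $[1,\sigma_4]$ is at most $\mathbb E\,\Xi(\min(Y,3/4))$, where
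$$\Xi(v)=\exp\big((1-v)^{-1/3}-1\big)-1 .$$
The power series of $\Xi$ starts with $v/3$ and has nonnegative coefficients, and $\Xi(3/4)<0.8$. Hence $\Xi(v)\le v/3+v^2$ on $[0,3/4]$. This part of the integral is therefore at most $\bar y/3+V+\bar y^2$.

Now let $\sigma_{k+1}\le s\le\sigma_{k+2}$ with $k\ge3$. On the event in (11), the numbers $(s/s_j)^3\in[0,1]$, for $s_j>s$, have sum greater than $k$. Their $k$-th elementary symmetric function is then at least 1, since moving two of the numbers apart at a fixed sum cannot increase it. Its expectation is $\nu^k/k!$, where
$$\nu=s^3\,\mathbb E\Sigma_s\le\min\{(k+2)\bar y,\ \sigma_{k+2}/(2e)\}.$$
By Markov's inequality, the integral over $[\sigma_4,\infty)$ is at most
$$\bar y^2\sum_{k\ge3}\big(e^{\sigma_{k+2}-1}-e^{\sigma_{k+1}-1}\big)\frac{(k+2)^2}{k!}\Big(\frac{\sigma_{k+2}}{2e}\Big)^{k-2}\le0.4\,\bar y^2 .$$
Here the first three terms are at most $0.308$, $0.039$ and $0.005$, and each later term is less than half of the preceding one.

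Put $J_1=e^d\bar y$ and $J_2=e^dV$. We have shown that
$$Q\le\phi^2\big[(\tfrac13+1.4\,\bar y)J_1+J_2\big]. \tag{12}$$
At $d=1$, we have $J_1=\sigma_2+\sigma_2^{-2}-1.5<0.39$ and $J_2=\sigma_2+\sigma_2^{-2}-1.8<0.09$. Since $e^d\rho(s)=\min(e^{s-1},e^{d-1})$ and $f(s)\le s^{-3}$, differentiation in $d$ gives
$$J_1\le\bar J_1(d):=0.39+\int_1^d\frac{e^{s-1}}{2s^2}ds,\qquad J_2\le\bar J_2(d):=0.09+\int_1^d\frac{e^{s-1}}{5s^5}ds .$$
We have $\bar J_2(5)<0.17$. The mean $\bar y$ decreases with $d$, so $\frac13+1.4\bar y\le\gamma_k$ for $d\ge k$, with $\gamma_k$ as in the table below.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Upper bound on $\bar J_1(k)$ | 0.39 | 0.78 | 1.14 | 1.65 | 2.48 |
| $\gamma_k$ | 0.540 | 0.482 | 0.413 | 0.376 | 0.357 |
| Lower bound on $0.11e^k/k^2$ | 0.299 | 0.203 | 0.245 | 0.375 | 0.653 |

Let $\Psi_k(d)=\gamma_k\bar J_1(d)+\bar J_2(d)-0.11e^d/d^2$. Then
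$$\Psi_k'(d)=\frac{e^d}{d^2}\Big[\frac{\gamma_k}{2e}+\frac1{5ed^3}+\frac{0.22}d-0.11\Big].$$
For $k\le4$, the bracket is positive on $[k,k+1]$. So on that interval $\Psi_k\le\Psi_k(k+1)<0.48$, by the table.

For $k=5$, the bracket is decreasing, is below $0.0003$ at $d=5$, and is negative at $d=6$. Since $\Psi_5(5)<0.403$, we get $\Psi_5<0.41$ on $[5,\infty)$. In all cases, the bracket in (12) is less than $\chi(d)$. ∎

*Proof of Proposition 4.* Let $\Pi$ be the probability in question. Put $X=\Lambda(x+1)$ and $\phi=\lambda(x+1)=e^{-d}$. For $s>1$, we have $\lambda(x+s)\le\min(\phi e^{s-1},1/e)$. Proposition 9 gives
$$\Pi\le1-e^{-X}+e^{-X}\phi^2\chi(d). \tag{13}$$
We also use the elementary inequality
$$1-e^{-X}+e^{-X}X^2/2\le X. \tag{14}$$
For $x\ge2\ln2$, we have $e\lambda(x)=1$ and there is nothing to prove. Three cases remain.

**Case 1: $x\le-4$.** Put $y=-x-3/2$. Then $X=\sqrt{2.5y}\,e^{-y-3/2}$, and
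$$\frac{e\lambda(x)}X=\frac{y+1/2}{\sqrt{y(y+1)}}\ge1+\frac1{8(y+1/2)^2}.$$
Since $\phi\le X$, inequalities (13) and (14) give $\Pi\le X(1+0.11/d^2)$. Moreover,
$$d\ge y+1.04-\tfrac12\ln y\ge0.94\,(y+\tfrac12),$$
where we used the tangent bound $\frac12\ln y\le0.06y+0.561$. As $0.11/0.94^2<1/8$, we obtain $\Pi\le e\lambda(x)$.

**Case 2: $-4\le x\le-1$.** Here $\phi\le4X/5$ and $1+\ln2\le d\le4-\ln2$. Checking the endpoints gives $\chi(d)<25/32$. So $\Pi\le X$ by (13) and (14).

For $x\ge-3$, we have $X=e\lambda(x)$ exactly. For $-4\le x\le-3$, put $y=-x-1/2$. The inequality $X\le e\lambda(x)$ then reads
$$y+\tfrac32\le\sqrt{10}\,\Big(\sqrt y-\frac1{2\sqrt y}\Big).$$
It holds at $y=2.5$ and at $y=3.5$, and hence between them by concavity.

**Case 3: $-1\le x\le2\ln2$.** Here $\phi\le X/2$ and $1\le d\le1+\ln2$, so $\chi(d)<0.8$. By (13) and $Xe^{-X}\le1/e$,
$$\frac\Pi X\le\Omega_0(X):=\frac{1-e^{-X}}X+\frac1{5e}.$$
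The function $\Omega_0$ is convex and decreasing. It satisfies $\Omega_0(1/e)<1$ and $\Omega_0(e^{-1/2})<0.8234<\sqrt e/2$.

For $x\le0$, we have $X=e^{(x-1)/2}\in[1/e,e^{-1/2}]$ and $e\lambda(x)/X=-eX\ln X$. This is concave in $X$, and it equals $1$ and $\sqrt e/2$ at the two endpoints. So it is at least $\Omega_0(X)$.

For $x\ge0$, we have $e^{-1/2}\le X\le e^{(x-1)/2}$. Hence $e\lambda(x)/X\ge\sqrt e/2>\Omega_0(X)$. ∎

## VI. Conclusion

In this paper, we compared optimal MTD strategies with a public rotation under i.i.d. uniform migration costs, a common attack time distribution and a non-binding lower limit on the period. Rotation is asymptotically optimal among all strategies exactly when $\beta\ge3$. Within the class of [1], it is already asymptotically optimal when $\beta\ge2$.

Three questions remain open. We do not know the smallest exponent for which the result on announced strategies holds, and our lower bounds do not cover the exponential attack times used in the experiments of [1]. The gain $\delta(\beta)$ comes from a compactness argument and is not explicit. Finally, we have not determined whether the threshold stays at 3 when attack times vary across configurations.
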